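\documentclass{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{Approximation Thresholds of Cost-Driven Task Offloading Beyond Submodularity in Multi-Tier Edge-Cloud Environments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cost-driven offloading places communicating tasks on edge and cloud servers so as to minimize computation plus communication cost. Guo, Lin, Xu and Li solve the two-tier problem with latency constraints by submodular minimization, which gives no guarantee once submodularity fails. We extend their theorem to $q$ ordered tiers and to nonnegative link costs that satisfy the submodular inequality only up to a factor $\rho\ge1$. Threshold rounding of one linear program is exact for $\rho=1$, and under the Unique Games Conjecture its approximation ratio is optimal for every fixed $q$ and $\rho$. We compute this ratio exactly when $q\le5$, and when $\rho\le2$ and $q$ is even. In all other cases we determine it within a factor $1+O(1/q)$. The ratio changes regime at $\rho=2$: it equals $q^{\log_2\rho}$ when $\rho\le2$ and $q$ is a power of two, and it is $(q+O(1))\rho(\rho-1)/2$ when $\rho\ge2$. The upper and lower bounds come from the two sides of a discounted binary search game. For two tiers, we also show that the communication assumption of Guo et al., as they define it, does not imply submodularity, but lowers the optimal ratio from $\rho$ to $2-1/\rho$.
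\end{abstract}

\section{Introduction}

Applications such as assisted driving and video analytics consist of many tasks that exchange data. Some tasks must run near the data source to meet a deadline, while others are cheaper in a data center. There are often more than two places to choose from, for instance a device, an access server, a regional site and the cloud. The offloading problem asks for a tier for each task such that the total cost of computing and communicating is as small as possible.

In the two-tier model of \cite{du,guo}, a link has four costs $(l^1,l^2,l^3,l^4)$, paid when its ends are placed edge--edge, edge--cloud, cloud--edge and cloud--cloud. The main theorem of Guo et al.\ \cite[Theorem 7]{guo} states that the objective is submodular under the \emph{communication assumption} $l^4\le l^2,l^3$. The problem would then be polynomially solvable, even if some tasks are tied to the edge.

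This statement needs a correction. The costs $(2,0,0,0)$ satisfy the assumption and are not submodular. If every link has these costs, and every task costs $0$ at the edge and $1$ in the cloud, the problem is Vertex Cover. The conclusion of \cite{guo} does hold when also $l^1\le l^2,l^3$, as in the examples of that paper, and more generally when $l^1+l^4\le l^2+l^3$.

Even the corrected theorem is silent about a link that misses this inequality by one percent, and about a third tier. This paper determines how much accuracy is lost as a function of the size of the violation and the number of tiers.

\subsection{Related Work}

Stone \cite{stone} solved two-processor task assignment by a minimum cut. Du et al.\ \cite{du} introduced the four-cost offloading model and proved it NP-hard, and Guo et al.\ \cite{guo} proved hardness for symmetric costs. In the language of energy minimization, a minimum cut suffices whenever $l^1+l^4\le l^2+l^3$ \cite{kz}. The same holds for any number of ordered labels when every cost table is submodular, that is, a Monge matrix \cite{ishikawa,sf}. Thapper and \v{Z}ivn\'y \cite{tz} classified exact solvability for all finite-valued constraint languages. Our case $\rho=1$ is therefore known, and our concern is $\rho>1$.

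Outside the submodular case, ratio $2$ is known for several two-label covering problems \cite{hochbaum,hl,gz}. It is optimal for Vertex Cover \cite{kr} under the Unique Games Conjecture (UGC) \cite{khot}. For many labels, good ratios are known when all link tables are multiples of one metric \cite{kt,cknz}. Our tables may be asymmetric, may have nonzero diagonals and may differ from link to link.

The rounding we use is standard; see \cite{cknz,km}. On each link it produces the monotone (north-west corner) coupling, which is optimal for Monge costs \cite{hoffman}. Luo and Yang \cite{ly} study transport with approximately Monge costs through local mixed differences, whereas we measure violations multiplicatively. Our analysis leads to a discounted form of the search game of Gal \cite{gal}, in which a hidden integer is located by comparisons.

Building on \cite{mnrs}, Ene, Vondr\'ak and Wu \cite{evw} showed that integrality gaps of the basic linear program yield UGC-hardness for languages that can penalize disagreement. Their theorem supplies neither the value of the gap nor a matching rounding algorithm; see the discussion in \cite{dkm}. We combine it with an idea of Kumar et al.\ \cite{kmtv}, who derive hardness from an instance on which a rounding scheme performs badly. A proof of the UGC was released as a preprint in September 2026 \cite{openai}. We keep the hypothesis explicit; granting that proof, our hardness results are plain NP-hardness results.

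\subsection{Our Contributions}

Call a link $\rho$-Monge if it satisfies every submodular inequality up to the factor $\rho$. All results allow latency constraints, and all claims of optimality assume the UGC and $\mathrm P\ne\mathrm{NP}$.

\begin{itemize}
\item We show that threshold rounding has the optimal ratio for every fixed number of tiers and every family of link costs that is closed under scaling and contains certain elementary one-way links (Theorem~\ref{thm:hard}).

\item As our main result, we evaluate this ratio for $\rho$-Monge links on $q$ tiers (Theorem~\ref{thm:main}). The value is exact for $q\le5$, and for even $q$ when $\rho\le2$. Otherwise it is determined within a factor $1+O(1/q)$.

\item For two tiers we give a formula for the ratio of every such family (Theorem~\ref{thm:two}). For $\rho$-Monge links that satisfy the communication assumption of \cite{guo}, the ratio is $2-1/\rho$, and one minimum cut attains it.
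\end{itemize}

The corrected theorem of \cite{guo} lies in the case $q=2$, $\rho=1$. We are not aware of earlier matching bounds for $\rho$-Monge costs with $\rho>1$ and $q\ge3$.

\section{Preliminaries}

Write $[b,a]$ for the set of integers $t$ with $b\le t\le a$, which is empty if $b>a$, and put $[a]=[1,a]$. There are $q\ge2$ tiers. Tier $1$ is the edge and tier $q$ is the cloud. An instance has the following parts.

\begin{itemize}
\item A set $V$ of $n$ tasks. Task $i$ has a nonempty set $A_i\subseteq[q]$ of permitted tiers. A latency constraint in the sense of \cite{guo} is $A_i=\{1\}$.
\item A computation cost $w_i:[q]\to\mathbb Q_{\ge0}$ for each task.
\item A multiset $E$ of directed links $e=(i,j)$ with $i\ne j$, each with a cost \emph{table} $l_e:[q]^2\to\mathbb Q_{\ge0}$.
\end{itemize}

We seek a placement $x\in\prod_iA_i$ minimizing
\[
C(x)=\sum_{i\in V}w_i(x_i)+\sum_{e=(i,j)\in E}l_e(x_i,x_j).
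\]
For $q=2$, the symbols $l^1,l^2,l^3,l^4$ stand for $l(1,1)$, $l(1,2)$, $l(2,1)$, $l(2,2)$.

\begin{defn}[link family]
A \emph{link family} is a set $\cL$ of $q\times q$ tables that is closed under multiplication by positive rationals and contains the \emph{one-way tables}
\[
o_{ab}(s,t)=\one[s>a]\,\one[t\le b],\qquad a,b\in[q-1].
\]
\emph{Offloading$(\cL)$} is the problem with all tables in $\cL$.
\end{defn}

\begin{defn}[$\rho$-Monge]
Let $\rho\ge1$ be rational. A table $l$ is \emph{$\rho$-Monge} if, for all $a<a'$ and $b<b'$,
\begin{equation}\label{eq:monge}
l(a,b)+l(a',b')\le\rho\bigl(l(a,b')+l(a',b)\bigr).
\end{equation}
The set of these tables is denoted by $\cM_{q,\rho}$.
\end{defn}

The $1$-Monge tables are the submodular ones. They include the one-way tables, so $\cM_{q,\rho}$ is a link family. Every table with positive entries is $\rho$-Monge for some $\rho$.

For a finite measure $\nu$ and a function $f$, let $\nu(f)=\sum_z\nu(z)f(z)$. A \emph{fractional placement} $\mu$ consists of rational probability distributions $\mu_i$ on $A_i$ and $\mu_e$ on $[q]^2$, where $\mu_e$ has marginals $\mu_i$ and $\mu_j$ for $e=(i,j)$. Its cost is
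\[
C(\mu)=\sum_i\mu_i(w_i)+\sum_e\mu_e(l_e).
\]
For $\theta\in(0,1]$, define
\[
x_i^\theta=\min\{a:\mu_i([a])\ge\theta\},\qquad
R(\mu)=\min_\theta C(x^\theta).
\]
Each $x^\theta$ is a feasible placement, because $x^\theta_i$ lies in the support of $\mu_i$.

The \emph{threshold rounding algorithm} (TR) finds a fractional placement of minimum cost by linear programming and returns the cheapest $x^\theta$. It suffices to try the at most $nq$ positive values $\theta=\mu_i([a])$. Thus TR is deterministic, runs in polynomial time even when $q$ is part of the input, and does not need to know $\cL$ or $\rho$. Let
\[
\alpha(\cL)=\sup R(\mu)/C(\mu),
\]
where the supremum is over all instances of Offloading$(\cL)$ and \emph{all} their fractional placements. Here $0/0=1$, and $c/0=\infty$ for $c>0$. The linear program is a relaxation, so TR is an $\alpha(\cL)$-approximation algorithm.

Put $\alpha(q,\rho)=\alpha(\cM_{q,\rho})$. For $q=2^k+r$ with $0\le r<2^k$, put
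\[
B(q,\rho)=\frac{q\,\rho^{k+1}}{(q-2r)\rho+2r}.
\]
In particular, $B(q,\rho)=q^{\log_2\rho}$ when $q$ is a power of two.

\begin{thm}[main theorem]\label{thm:main}
TR approximates Offloading$(\cM_{q,\rho})$ within $\alpha(q,\rho)$. Under the UGC, for fixed $q$ and $\rho$, it is NP-hard to achieve any constant ratio $\beta$ with $1\le\beta<\alpha(q,\rho)$. Moreover:
\begin{itemize}
\item[(a)] If $\rho\le2$, then $\alpha(q,\rho)=B(q,\rho)$ for even $q$. For odd $q$,
\[
B(q,\rho)\le\alpha(q,\rho)\le B(q+1,\rho),
\]
and these bounds differ by a factor of at most $1+1/q$.
\item[(b)] If $\rho\ge2$, then
\[
(q-2)\frac{\rho(\rho-1)}2\le\alpha(q,\rho)\le(q+1)\frac{\rho(\rho-1)}2.
\]
\item[(c)] For every $\rho\ge1$, we have $\alpha(2,\rho)=\rho$, $\alpha(3,\rho)=\alpha(4,\rho)=\rho^2$ and $\alpha(5,\rho)=2\rho^3/(\rho+1)$.
\end{itemize}
\end{thm}

Both directions of the proof use \emph{search trees}. A search tree $T$ on a nonempty interval $J$ is a rooted tree in which every internal node has two children and whose leaves are the elements of $J$, from left to right. Let $d_T(a)$ be the depth of leaf $a$, the root having depth $0$. We use Kraft's equality $\sum_a2^{-d_T(a)}=1$. Also, restricting $T$ to a subinterval and contracting nodes with one child gives a search tree in which no leaf is deeper than before.

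Section~\ref{sec:hard} proves the hardness statement and the lower bounds. Section~\ref{sec:alg} proves the upper bounds.

\section{Hardness of Offloading}\label{sec:hard}

\subsection{Optimality of Threshold Rounding}

\begin{thm}\label{thm:hard}
Fix $q$, a link family $\cL$ and a constant $\beta$ with $1\le\beta<\alpha(\cL)$. Under the UGC, it is NP-hard to approximate Offloading$(\cL)$ within $\beta$.
\end{thm}

We first state the result on which the proof relies. Let $\Gamma$ be a finite set of nonnegative rational-valued functions of Boolean arguments. The problem $\mathrm{VCSP}(\Gamma)$ is to minimize a nonnegatively weighted sum of terms, each applying a function of $\Gamma$ to a tuple of variables. Its \emph{basic LP} has a distribution for each variable and, for each term, a distribution on its arguments with the corresponding marginals. It minimizes the total expected cost.

\begin{thm}[{\cite{evw}; see \cite[Theorem 1]{dkm}}]\label{thm:evw}
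Suppose that $\Gamma$ contains the function $|z-z'|$, and that some instance of $\mathrm{VCSP}(\Gamma)$ has optimum greater than $\beta\ge1$ times its basic LP value. Under the UGC, it is NP-hard to approximate $\mathrm{VCSP}(\Gamma)$ within $\beta$.
\end{thm}

The cited statement takes values in $[0,1]$, which is only a rescaling. It also covers larger domains, but the disagreement cost $\one[a\ne b]$ is not Monge for $q\ge3$. We therefore encode tiers by Boolean variables.

Choose an instance of Offloading$(\cL)$ and a fractional placement $\mu$ with $S:=R(\mu)>\beta\,C(\mu)$. Encode tier $t$ by $\chi(t)=(\one[t>a])_{a\in[q-1]}$. For $z,z'\in\{0,1\}^{q-1}$, put $D(z,t)=S\,\|z-\chi(t)\|_1$ and
\begin{align*}
W_i(z)&=\min_{t\in[q]}\{w_i(t)+D(z,t)\},\\
L_e(z,z')&=\min_{t,t'\in[q]}\{l_e(t,t')+D(z,t)+D(z',t')\}.
\end{align*}
Since $\chi$ is injective,
\begin{equation}\label{eq:code}
\min\{w_i(t),S\}\le W_i(\chi(t))\le w_i(t),
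\end{equation}
and the same bounds relate $L_e$ to $l_e$. Let $\Gamma$ consist of all $W_i$ and $L_e$, together with the functions $z$, $1-z$, $z(1-z')$ and $|z-z'|$ of single bits. This is a fixed finite set.

An instance of $\mathrm{VCSP}(\Gamma)$ is transformed into an instance of Offloading$(\cL)$ as follows. All tiers are permitted, and all costs created for a term are multiplied by its weight.

\begin{itemize}
\item Each Boolean variable becomes a task. If the task is on tier $x$, we read the variable as $z=\one[x>1]$. Terms $z$ and $1-z$ become computation costs.
\item A term $z(1-z')$ becomes a link with table $o_{11}$, and $|z-z'|$ becomes two opposite such links. These terms vanish, and are dropped, if their two variables coincide.
\item A term $W_i$ gets a fresh task with computation cost $w_i$. A term $L_e$ gets two fresh tasks joined by a link with table $l_e$.
\item For a fresh task on tier $t$, the cost $D(z,t)$ is realized by one-way links scaled by $S$. Indeed, if the task of the bit $z_a$ is on tier $x$, then
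\[
\bigl|z_a-\one[t>a]\bigr|=o_{1a}(x,t)+o_{a1}(t,x).
\]
\end{itemize}

Minimizing over the tiers of the fresh tasks gives exactly the Boolean objective. Hence the two optima agree, and every placement yields a Boolean assignment of no larger cost. Theorem~\ref{thm:hard} now follows from Theorem~\ref{thm:evw} and the next lemma.

\begin{lem}
Some instance of $\mathrm{VCSP}(\Gamma)$ has basic LP value at most $C(\mu)$ and optimum at least $S$.
\end{lem}

\begin{proof}
Take variables $z_i=(z_{ia})_{a\in[q-1]}$ for $i\in V$, and let $p_{ia}=1-\mu_i([a])$. Include the terms $W_i(z_i)$ for $i\in V$ and $L_e(z_i,z_j)$ for $e=(i,j)\in E$. Add the following penalties, each of weight $S$:
\begin{itemize}
\item $z_{ia}$ if $p_{ia}=0$, and $1-z_{ia}$ if $p_{ia}=1$;
\item $z_{ia}(1-z_{jb})$ if $(i,a)\ne(j,b)$ and $p_{ia}\le p_{jb}$.
\end{itemize}

In the basic LP, let $z_{ia}=1$ with probability $p_{ia}$. Each penalty has a local distribution of cost zero with these marginals. For the other terms, use the images of $\mu_i$ and $\mu_e$ under $\chi$. By \eqref{eq:code}, the total cost is at most $C(\mu)$.

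An assignment that pays a penalty costs at least $S$. Consider one that pays none. Let $\tau$ be the largest $p_{ia}$ with $z_{ia}=0$, or $\tau=0$ if no variable is $0$. The penalties force $\tau<1$ and $z_{ia}=\one[p_{ia}>\tau]$ for all $i,a$. With $\theta=1-\tau$, we have $x^\theta_i>a$ exactly when $p_{ia}>\tau$. Thus $z_i=\chi(x_i^\theta)$ for every $i$. By \eqref{eq:code}, the assignment costs at least $\min\{C(x^\theta),S\}=S$.
\end{proof}

\subsection{Hard Links from Search Trees}

Fix weights $y\in\mathbb Q_{\ge0}^q$ with $Y=\sum_ay_a>0$. For an interval $J\subseteq[q]$, define
\[
H(J)=\max_T\sum_{a\in J}y_a\,\rho^{-d_T(a)},\qquad H(\emptyset)=0,
\]
where $T$ ranges over the search trees on $J$. Note that $H(J)\le Y$. If $J$ and $J'$ are disjoint intervals whose union is an interval, then
\begin{equation}\label{eq:H}
\frac{H(J)+H(J')}{\rho}\le H(J\cup J')\le H(J)+H(J').
\end{equation}
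This is trivial if one of them is empty. Otherwise, the left inequality follows by joining two optimal trees under a new root. The right one follows by restricting an optimal tree to $J$ and to $J'$.

Write $t^+=\max\{t,0\}$.

\begin{lem}\label{lem:table}
The table $l(a,b)=H([b,a])+2Y(b-a-1)^+$ is $\rho$-Monge.
\end{lem}

\begin{proof}
Let $a<a'$ and $b<b'$.

\emph{Case 1: $b'\le a+1$.} The second summand vanishes at all four entries of \eqref{eq:monge}. Using the right and then the left inequality of \eqref{eq:H},
\begin{align*}
&H([b,a])+H([b',a'])\\
&\quad\le H([b,a])+H([a+1,a'])+H([b',a])\\
&\quad\le\rho H([b,a'])+H([b',a]).
\end{align*}
This implies \eqref{eq:monge}.

\emph{Case 2: $b>a'$.} All four intervals are empty, and the second summand is affine on the four entries. The two sums in \eqref{eq:monge} are equal.

\emph{Case 3: $b'>a+1$ and $b\le a'$.} Put $v=b'-a-1\ge1$, $s=b-a-1$ and $t=b'-a'-1$. Then $s,t\le v-1$, and $s+t=v+(b-a'-1)\le v-1$. Hence $s^++t^+=\max\{0,s,t,s+t\}\le v-1$, and
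\[
l(a,b)+l(a',b')\le2Y+2Y(v-1)=l(a,b').\qedhere
\]
\end{proof}

\begin{lem}\label{lem:lower}
If $y=(1,\dots,1)$, or if $y_1=y_q=0$, then $\alpha(q,\rho)\ge Y/H([q])$.
\end{lem}

\begin{proof}
The table $l$ of Lemma~\ref{lem:table} satisfies $l(a,a)=y_a$, $l(a,a+1)=0$ and $l(q,1)=H([q])$. Let $\delta_z$ be the unit mass at $z$, and put
\[
\kappa=\delta_{(q,1)}+\sum_{a<q}\delta_{(a,a+1)}.
\]
Both marginals of $\kappa$ give mass $1$ to every tier, and $\kappa(l)=H([q])$. Below, computation costs are zero unless stated otherwise.

If $y=(1,\dots,1)$, take one link with table $l$ and distribution $\kappa/q$. Then $C(\mu)=H([q])/q$. Every threshold puts both ends on the same tier, so $R(\mu)=1$.

If $y_1=y_q=0$, take an integer $N>2q$ and links numbered $h=0,\dots,N-q$ on disjoint pairs of tasks. Link $h$ has table $l$ and distribution
\[
\tfrac1N\bigl(\kappa+h\,\delta_{(1,1)}+(N-q-h)\,\delta_{(q,q)}\bigr).
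\]
Add two isolated tasks. The first costs $Y$ on tier $1$, and has mass $q/N$ there and the rest on tier $q$. The second costs $Y$ on tier $q$, and has mass $q/N$ there and the rest on tier $1$. Then $C(\mu)\le H([q])+2qY/N$.

Let $(t-1)/N<\theta\le t/N$ with $t\in[N]$. If $t\le q$ or $t>N-q$, an isolated task pays $Y$. Otherwise, for each $a$ with $1<a<q$, link $h=t-a$ exists and has both ends on tier $a$. These links pay $Y$ in total. So $R(\mu)\ge Y$, and we let $N\to\infty$.
\end{proof}

\subsection{The Lower Bounds of Theorem~\ref{thm:main}}\label{sec:lb}

\emph{Part (a).} Let $\varphi:(0,1]\to\mathbb R$ interpolate linearly between the points $(2^{-d},\rho^{-d})$, $d=0,1,\dots$. These points lie on the graph of $t^{\log_2\rho}$. For $\rho\le2$, the function $\varphi$ is therefore concave, and $\varphi(t)/t$ is nonincreasing. Since
\[
\frac1q=\frac{q-2r}{q}\,2^{-k}+\frac{2r}{q}\,2^{-k-1},
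\]
we have
\begin{equation}\label{eq:phi}
\varphi(1/q)=\frac{q-2r}{q}\,\rho^{-k}+\frac{2r}{q}\,\rho^{-k-1}=\frac1{B(q,\rho)}.
\end{equation}
Kraft's equality and Jensen's inequality give
\[
\sum_a\rho^{-d_T(a)}=\sum_a\varphi\bigl(2^{-d_T(a)}\bigr)\le q\,\varphi(1/q)
\]
for every $T$. Lemma~\ref{lem:lower} with $y=(1,\dots,1)$ yields $\alpha(q,\rho)\ge B(q,\rho)$. The monotonicity of $\varphi(t)/t$ also gives $B(q+1,\rho)\le(1+1/q)B(q,\rho)$.

\emph{Part (b).} We may assume $q\ge3$. Take $y=(0,1,\dots,1,0)$. In any search tree, every leaf other than $1$ and $q$ lies in a subtree hanging off the leftmost or the rightmost path. Each of the two paths has at most one such subtree rooted at each depth $d\ge2$, and none at smaller depth. As $\rho\ge2$, Kraft's equality shows that a subtree rooted at depth $d$ contributes at most $\rho^{-d}$. Hence
\[
H([q])\le2\sum_{d\ge2}\rho^{-d}=\frac2{\rho(\rho-1)},
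\]
and Lemma~\ref{lem:lower} applies with $Y=q-2$.

\emph{Part (c).} For $q=2$, the weights $(1,1)$ give the bound $\rho$. A leaf that is neither first nor last has depth at least $2$. So the weights $(0,1,0)$ and $(0,1,1,0)$ give $\rho^2$ for $q=3$ and $q=4$. For $q=5$, take $y=(0,1,0,1,0)$. One subtree of the root contains $\{1,2,3\}$ or $\{3,4,5\}$, so leaf $2$ or leaf $4$ has depth at least $3$. Thus $H([5])\le\rho^{-2}+\rho^{-3}$, which gives $2\rho^3/(\rho+1)$.

\section{Latency-Constrained Offloading Beyond Submodularity}\label{sec:alg}

\subsection{Uncrossing Along a Search Tree}

We call the first coordinate of a point of $[q]^2$ its row and the second its column. For a finite measure $\nu$ on $[q]^2$, let $\nu^*$ be the measure with the same marginals whose support is a chain in the coordinatewise order. It is obtained by pairing equal quantiles of the two marginals. It is unique, because a chain support forces
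\[
\nu^*([a]\times[b])=\min\{\nu([a]\times[q]),\ \nu([q]\times[b])\}.
\]
For a link $e=(i,j)$ and uniform $\theta$, the pair $(x_i^\theta,x_j^\theta)$ has distribution $\mu_e^*$.

One can pass from $\nu$ to $\nu^*$ by repeatedly uncrossing pairs of points, but each step may multiply the cost of the mass involved by $\rho$. A search tree schedules the steps so that row $a$ takes part in only $d_T(a)$ rounds.

\begin{lem}\label{lem:uncross}
Let $l$ be $\rho$-Monge, let $T$ be a search tree on an interval $J\subseteq[q]$, and let $\nu$ be a finite measure on $J\times[q]$. Then
\[
\nu(l)\ge\sum_{a\in J}\rho^{-d_T(a)}\sum_{b\in[q]}\nu^*(a,b)\,l(a,b).
\]
\end{lem}

\begin{proof}
We use induction on $|J|$. A single row is a chain, so equality holds when $|J|=1$.

Otherwise, the root splits $J$ into a lower interval $J_1$ and an upper interval $J_2$. Let $m=\nu(J_1\times[q])$. Write $\nu=\nu^-+\nu^+$ with nonnegative measures such that $\nu^-$ has total mass $m$ and no column used by $\nu^-$ exceeds a column used by $\nu^+$. Then
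\[
\nu^+(J_1\times[q])=m-\nu^-(J_1\times[q])=\nu^-(J_2\times[q]).
\]
We can therefore match, fractionally, the mass of $\nu^+$ in the rows $J_1$ with the mass of $\nu^-$ in the rows $J_2$.

A matched pair has the form $(a,b')$, $(a',b)$ with $a\in J_1$, $a'\in J_2$ and $b\le b'$. Move its mass to $(a,b)$, $(a',b')$. This changes nothing if $b=b'$. Otherwise, by \eqref{eq:monge}, it multiplies the cost of the pair by at most $\rho$. Both marginals are preserved.

Let $\nu_1$ and $\nu_2$ be the parts of the resulting measure in the rows $J_1$ and $J_2$. No mass was moved twice, so
\[
\nu(l)\ge\rho^{-1}\bigl(\nu_1(l)+\nu_2(l)\bigr).
\]
The column marginals of $\nu_1$ and $\nu_2$ are those of $\nu^-$ and $\nu^+$, respectively. Hence $\nu_1^*+\nu_2^*$ is supported on a chain, and by uniqueness it equals $\nu^*$. Apply the induction hypothesis to $\nu_1$ and $\nu_2$ with the two subtrees of the root, in which every depth is smaller by one.
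\end{proof}

\begin{cor}\label{cor:upper}
If a random search tree $T$ on $[q]$ satisfies $\mathbb E\,\rho^{-d_T(a)}\ge\lambda>0$ for every $a$, then $\alpha(q,\rho)\le1/\lambda$.
\end{cor}

\begin{proof}
Taking expectations in Lemma~\ref{lem:uncross} gives $\mu_e(l_e)\ge\lambda\,\mu_e^*(l_e)$ for every link. Since $\lambda\le1$,
\[
R(\mu)\le\sum_i\mu_i(w_i)+\sum_e\mu_e^*(l_e)\le C(\mu)/\lambda,
\]
where the middle expression is the mean of $C(x^\theta)$ over uniform $\theta$.
\end{proof}

Consider the game in which a hider picks $a\in[q]$, a searcher picks $T$, and the searcher gains $\rho^{-d_T(a)}$. Corollary~\ref{cor:upper} uses a mixed strategy of the searcher, and the weights $y/Y$ in Lemma~\ref{lem:lower} are a mixed strategy of the hider. This explains why the two bounds can meet. The trees occur only in the analysis, and TR never constructs them.

\subsection{The Upper Bounds of Theorem~\ref{thm:main}}

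\emph{Part (a).} Let $q=2^k+r$ be even, with $0\le r<2^k$, so that $r<q/2$. Choose $r$ of the pairs $\{1,2\},\{3,4\},\dots,\{q-1,q\}$ uniformly at random, and join each chosen pair under a parent. This leaves $2^k$ items, which we place in order at the leaves of a complete binary tree of depth $k$. Every tier has depth $k+1$ with probability $2r/q$, and depth $k$ otherwise. By \eqref{eq:phi}, Corollary~\ref{cor:upper} applies with $\lambda=1/B(q,\rho)$. For odd $q$, restrict the random tree on $[q+1]$ to $[q]$.

\emph{Part (b).} For $h\in[q-1]$, let $T_h$ split $[q]$ into $[h]$ and $[h+1,q]$ at the root. On each side, it then splits off one tier at a time, moving away from the cut. For $1<a<q$,
\[
d_{T_h}(a)=
\begin{cases}
h-a+2,&h\ge a,\\
a-h+1,&h<a,
\end{cases}
\]
while $d_{T_h}(1)=h$ and $d_{T_h}(q)=q-h$.

Give every $T_h$ weight $1$, and add $1/(\rho-1)$ to the weight of each of $T_1$ and $T_{q-1}$. As $\rho\ge2$, the total weight is at most $q+1$. Because $1/(\rho-1)=\sum_{d\ge1}\rho^{-d}$, the added weights complete the geometric series in the weighted sum of $\rho^{-d_{T_h}(a)}$. For $1<a<q$, the trees with $h\ge a$ contribute $\sum_{d\ge2}\rho^{-d}$, and so do those with $h<a$. The total is $2/(\rho(\rho-1))$. For $a\in\{1,q\}$, the total is at least
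\[
\sum_{d\ge1}\rho^{-d}=\frac1{\rho-1}\ge\frac2{\rho(\rho-1)}.
\]
After normalizing the weights, Corollary~\ref{cor:upper} applies with $\lambda=2/((q+1)\rho(\rho-1))$.

\emph{Part (c).} For $q=2$ use the tree of depth $1$, and for $q=3,4$ use a tree of depth $2$. For $q=5$, choose with equal probability the trees with depth vectors $(3,3,2,2,2)$ and $(2,2,2,3,3)$. This gives $\lambda=(\rho^{-2}+\rho^{-3})/2$.

Together with Theorem~\ref{thm:hard} and Section~\ref{sec:lb}, this proves Theorem~\ref{thm:main}.

\subsection{Two Tiers and the Communication Assumption}

The communication assumption treats the edge and the cloud differently, so $\rho$ alone does not capture it. For $q=2$ we can evaluate every link family. In this case the linear program is the roof-duality relaxation. One minimum cut in a network of size $O(n+|E|)$ gives half-integral optimal marginals \cite{hhs,bh}, and TR then compares at most two placements.

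\begin{thm}\label{thm:two}
Let $q=2$ and let $\cL$ be a link family. Let $\sigma$ be the maximum of $u+v$ over all $u,v\in[0,1]$ such that
\begin{equation}\label{eq:uv}
u\,l^1+v\,l^4\le l^2+l^3\qquad\text{for all }l\in\cL.
\end{equation}
Then $\alpha(\cL)=2/\sigma$.
\end{thm}

\begin{proof}
Take an optimal pair $(u,v)$. Let $\psi$ equal $u$ on $(0,\frac12]$ and $v$ on $(\frac12,1]$. Consider a link $(i,j)$ with table $l$ and distribution $(\nu_{ab})$, and put $m=\min\{\nu_{12},\nu_{21}\}\le\frac12$. Its ends are placed at $(1,1)$ for $\theta\le\nu_{11}+m$, and at $(2,2)$ for $\theta>1-\nu_{22}-m$. They are placed at $(1,2)$ and $(2,1)$ on sets of length $\nu_{12}-m$ and $\nu_{21}-m$. We have $\psi=u$ on $(0,m]$, $\psi=v$ on $(1-m,1]$, and $\psi\le1$ everywhere. Hence
\begin{align*}
\int_0^1\psi(\theta)\,l(x_i^\theta,x_j^\theta)\,d\theta
&\le\nu(l)+m\,(ul^1+vl^4-l^2-l^3)\\
&\le\nu(l).
\end{align*}
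Also $\int_0^1\psi(\theta)w_i(x_i^\theta)\,d\theta\le\mu_i(w_i)$ for each task. Summing and using $\int_0^1\psi=\sigma/2$, we get $\frac\sigma2R(\mu)\le C(\mu)$.

Conversely, let $\sigma'>\sigma$. By compactness, finitely many tables $l_1,\dots,l_p\in\cL$ already force $u+v<\sigma'$. Linear programming duality gives rationals $c_1,c_2,\lambda_1,\dots,\lambda_p\ge0$ such that the table $g=\sum_h\lambda_hl_h$ satisfies
\[
c_1+g^1\ge1,\quad c_2+g^4\ge1,\quad c_1+c_2+g^2+g^3<\sigma'.
\]
Take two tasks with computation costs $(c_1,c_2)$ and $(0,0)$. Join them by parallel links with tables $\lambda_hl_h$, for $\lambda_h>0$. Let every link distribution be uniform on $\{(1,2),(2,1)\}$. Then $C(\mu)<\sigma'/2$. Every threshold puts the two tasks on the same tier, so $R(\mu)\ge1$. Letting $\sigma'$ decrease to $\sigma$ proves $\alpha(\cL)\ge2/\sigma$.
\end{proof}

\begin{cor}\label{cor:comm}
Let $q=2$. For the $\rho$-Monge tables with $l^4\le l^2,l^3$, TR has ratio $2-1/\rho$. For all tables with $l^4\le l^2,l^3$, it has ratio $2$. In both cases, every smaller constant ratio $\beta\ge1$ is NP-hard under the UGC, even if $l^4\le l^1$ is required as well.
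\end{cor}

\begin{proof}
All these sets contain $o_{11}=(0,0,1,0)$ and are link families. In the first case, take $u=1/(2\rho-1)$ and $v=1$. Then
\begin{align*}
ul^1+l^4&=u(l^1+l^4)+(1-u)l^4\\
&\le\Bigl(u\rho+\frac{1-u}2\Bigr)(l^2+l^3)=l^2+l^3.
\end{align*}
The table $(2\rho-1,1,1,1)$ imposes $(2\rho-1)u+v\le2$, so this pair is optimal. Thus $\sigma=2\rho/(2\rho-1)$. In the second case, $(u,v)=(0,1)$ is feasible and the table $(1,0,0,0)$ forces $u=0$, so $\sigma=1$. Both extremal tables satisfy $l^4\le l^1$. Apply Theorems~\ref{thm:two} and~\ref{thm:hard}.
\end{proof}

The limiting value $2$ is essentially the known bound for covering problems \cite{hochbaum,hl,gz,kr}. Corollary~\ref{cor:comm} gives the whole curve from exact solvability to that bound.

\section{Numerical Examples}

The numbers in this section are evaluations of the theorems; no experiments were run. Table~\ref{tab:values} lists some exact thresholds.

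\begin{table}[h]
\centering
\caption{Ratios of TR, optimal under the UGC, rounded to three decimals. CA denotes two tiers with the communication assumption.}
\label{tab:values}
\begin{tabular}{ccccccc}
\toprule
$\rho$ & CA & $q=2$ & $q=3,4$ & $q=5$ & $q=6$ & $q=8$\\
\midrule
1 & 1 & 1 & 1 & 1 & 1 & 1\\
1.1 & 1.091 & 1.1 & 1.21 & 1.268 & 1.288 & 1.331\\
1.5 & 1.333 & 1.5 & 2.25 & 2.7 & 2.893 & 3.375\\
2 & 1.5 & 2 & 4 & 5.333 & 6 & 8\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Costs Violating the Communication Assumption}

Guo et al.\ \cite{guo} test their algorithm on links with cost proportions $8:5:6:7$ and $7:6:5:8$, where it has no guarantee. For the link family generated by the first proportion, \eqref{eq:uv} reads $8u+7v\le11$, so $\sigma=3/2$. The second proportion is symmetric. In each case TR has ratio $4/3$ on every task graph, with arbitrary computation costs and latency constraints.

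\subsection{Why Three Tiers Lose More Than a Factor $\rho$}

For two tiers, the upper bound $\rho$ is elementary: multiply $l^2$ and $l^3$ by $\rho$ and solve the resulting submodular instance. This argument does not extend to three tiers. With $y=(0,1,0)$, Lemma~\ref{lem:table} gives the $\rho$-Monge table
\[
l=\begin{pmatrix}0&0&2\\ \rho^{-1}&1&0\\ \rho^{-2}&\rho^{-1}&0\end{pmatrix}.
\]
Every $1$-Monge table $g$ satisfies $g(2,2)\le g(1,2)+g(2,3)+g(3,1)$, by Lemma~\ref{lem:uncross} applied to $\kappa$ with $\rho=1$. Hence $l\le g\le c\,l$ forces $c\ge\rho^2$. Theorem~\ref{thm:main} shows that, under the UGC and unless $\mathrm P=\mathrm{NP}$, no polynomial-time method avoids this loss on $\cM_{3,\rho}$.

\section{Conclusion}

We extended submodular offloading with latency constraints to $q$ ordered tiers with $\rho$-Monge links. Under the UGC, threshold rounding has the optimal ratio for every fixed $q$ and $\rho$. This ratio grows like $q^{\log_2\rho}$ for $\rho\le2$ and linearly in $q$ for $\rho\ge2$. For two tiers, the communication assumption of \cite{guo} reduces it to $2-1/\rho$. The exact value remains open for odd $q\ge7$ with $1<\rho\le2$, and for $q\ge6$ with $\rho>2$. In these cases our bounds differ by a factor $1+O(1/q)$.

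\end{document}
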